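# Compressibility of Support Vector Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

On noisy data the decision function of a support vector machine (SVM) has linearly many support vectors. Predictions use only the sign of this function, which might have a far smaller representation. We prove lower bounds for the classifier itself, for inputs with a density in fixed dimension $d\ge2$ and classifiers that predict both labels. If the kernel is strictly positive definite and analytic off the diagonal, every exact prediction program built from tame real operations reads, on an open set of inputs, at least one third as many stored numbers as there are support vectors. Preprocessing and storage are unrestricted. For Laplace and Matérn kernels, noisy labels and at most polynomially small regularization, even a description with sufficiently small inverse polynomial error needs $n^{1-1/d}$ bits, up to logarithmic factors. For the hinge loss without offset, Matérn order at least $1/2$, fixed regularization and a non-degenerate limiting boundary, we determine the exact exponent of the description length at every accuracy $n^{-a}$, $a>1/2$.

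**Keywords:** Support vector machines, Sparseness, Reduced set methods, Prediction time, Description length

## 1. Introduction

Let $X\subset\mathbb R^d$, $Y:=\{-1,1\}$, and let $T=((x_1,y_1),\dots,(x_n,y_n))$ be an i.i.d. sample from a distribution $P$ on $X\times Y$. Given a kernel $k$ with reproducing kernel Hilbert space $H$, a convex loss $L$ and $\lambda>0$, an SVM minimizes

$$\lambda\|w\|_H^2+\frac1n\sum_{i=1}^nL\big(y_i,w(x_i)+b\big)\tag{1}$$

over $w\in H$. The offset $b$ is either optimized as well or set to zero. The result is a function

$$f_T=w+b=\sum_{i=1}^n\alpha_ik(x_i,\cdot)+b,\tag{2}$$

and the classifier is $\operatorname{sign}f_T$. We write $\#SV(f_T)$ for the number of support vectors, that is, of non-zero $\alpha_i$.

Steinwart (2003) showed that for universal kernels and slowly decreasing $\lambda$ the fraction of support vectors is asymptotically at least the Bayes risk $\mathcal R_P$. Sharp constants were found by Steinwart (2004) and by Bartlett and Tewari (2007). These results are usually taken to mean that an SVM trained on noisy data is expensive to store and slow to apply.

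That conclusion does not follow from them. They count the terms in one formula for $f_T$, whereas a user needs only $\operatorname{sign}f_T$ and may compute it by any means. The gap is real. For the universal kernel $\exp(-\|x-x'\|_1)$ there are linearly many support vectors, and yet exact prediction takes time $O(\log n)$ (Example 2). There is also a long line of work on replacing a trained SVM by something smaller, for instance Burges (1996), Downs et al. (2001) and Xu et al. (2015). Cotter et al. (2013) determined the worst-case number of support vectors needed to retain a *risk guarantee*. To our knowledge it has remained open how small a model can be if it is to retain the *predictions* of an SVM trained on a fixed distribution.

We answer this question for exact and for approximate representations. Our first main result (Theorem 4) covers the Gaussian, Laplace, Matérn and inverse multiquadric kernels, and any method of choosing the coefficients. Informally:

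*Let $d\ge2$, let the inputs have a density, and let $k$ be strictly positive definite and analytic off the diagonal. If $f_T$ takes both signs, every exact prediction program with tame real operations reads at least $\#SV(f_T)/3$ stored numbers on an open set of inputs.*

Thus for these kernels the direct evaluation of (2) is optimal in the worst case, up to a factor depending only on $d$. Reduced sets, neural networks, search trees and lookup tables are all subject to the bound.

One may suspect that such a statement disappears once small errors are allowed. For kernels of finite smoothness most of it survives, with no restriction on the form of the representation (Theorem 6):

*For Laplace and Matérn kernels, noisy labels, any convex admissible loss and $\lambda\ge n^{-A}$, a description of a non-trivial SVM classifier with sufficiently small inverse polynomial error needs $n^{1-1/d}$ bits, up to logarithmic factors.*

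For the hinge loss we find the entire trade-off between size and accuracy (Theorem 7):

*For a Matérn kernel of order $\nu\ge1/2$, noisy labels and slowly decreasing $\lambda$, describing a non-trivial SVM classifier with error $n^{-a}$, $a>1/2$, needs*
$$n^{\min\left\{\frac{(2a-1)(d-1)}{d+4\nu},\ 1-\frac1d\right\}}$$
*bits, up to logarithmic factors. This many bits suffice if $\lambda$ is fixed, there is no offset, and the limiting boundary is non-degenerate.*

Section 2 contains the definitions, the ideas behind the proofs, the precise results and examples. All proofs are in Section 3. Subsections 3.1 to 3.3 provide tools on definable families, on kernels of finite order and on the geometry of classifiers. Subsection 3.4 combines them.

## 2. Bounding the Size of the Classifier from Below

We first fix the two models in which size is measured. We then explain the arguments and state the results.

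### 2.1 Kernels, Programs, and Descriptions

Throughout, $d\ge2$ is fixed and $X\subset\mathbb R^d$ is compact and convex. We assume that $X$ contains $U:=[0,1]^d$; any cube in $X$ can be brought into this position by scaling and translation. Cubes are axis-parallel, $\operatorname{sign}0:=1$, and $P_X$ is the marginal of $P$. Kernels are continuous and defined on $\mathbb R^d\times\mathbb R^d$. Constants $c,C>0$ do not depend on $n$ or $T$ and may change from line to line.

**Definition 1** *A kernel is* analytic off the diagonal *if it is real analytic on $\{(x,x'):x\ne x'\}$. It has* order $\nu>0$ *if*
$$k(x,x')=\int_0^\infty e^{-u\|x-x'\|^2}\mu(du)\tag{3}$$
*for a probability measure $\mu$ on $(0,\infty)$ with $cu^{-\nu}\le\mu([u,\infty))\le Cu^{-\nu}$ for $u\ge1$.*

Every kernel of the form (3), whatever the tail of $\mu$, is strictly positive definite, universal and analytic off the diagonal. The Matérn kernel with parameter $\nu$ has order $\nu$, since for it $1/u$ is Gamma distributed with shape $\nu$. The case $\nu=1/2$ is the Laplace kernel $\exp(-\sigma\|x-x'\|)$.

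Losses $L:Y\times\mathbb R\to[0,\infty)$ are convex and admissible in the sense of Steinwart (2003), that is, minimizers of the conditional risk have the sign of the Bayes rule. We fix a measurable choice $f_T$ of a solution of (1). Lemma 19 and Remark 32 of that paper give $y\,\partial_2L(y,0)\subset(-\infty,0)$ and

$$\alpha_i\in-\frac1{2n\lambda}\,\partial_2L\big(y_i,f_T(x_i)\big),$$

where $\partial_2$ is the subdifferential in the second argument. By convexity there are therefore $t_0,c_0>0$, depending only on $L$, with

$$y_if_T(x_i)\le t_0\quad\Longrightarrow\quad|\alpha_i|\ge\frac{c_0}{n\lambda}.\tag{4}$$

For the hinge loss $L(y,t)=\max\{0,1-yt\}$ we have, more precisely,

$$|\alpha_i|\le\frac1{2n\lambda}\ \text{ for all }i,\qquad\alpha_i=\frac{y_i}{2n\lambda}\ \text{ if }y_if_T(x_i)<1.\tag{5}$$

A real number can encode any amount of information, so a model of exact computation has to restrict the operations. We call a set or function *definable* if it is first-order definable from the field of real numbers, real constants, the exponential function, and restrictions of analytic functions to compact boxes. This is the structure $\mathbb R_{\mathrm{an,exp}}$ of van den Dries and Miller (1994). It contains every finite formula built from arithmetic, roots, exponentials, logarithms and case distinctions.

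**Definition 2** *A* memory *is a sequence $\theta\in\mathbb R^{\mathbb N}$. A* program *is a rooted tree whose leaves carry labels from $Y$. Each inner node $\tau$, called a* test, *has children indexed by $\mathbb Z$, a finite set $I_\tau\subset\mathbb N$ of memory cells that it reads, and a definable function $F_\tau:\mathbb R^{I_\tau}\times\mathbb R^d\to\mathbb R$. On input $x$ the program moves from $\tau$ to the child $\lfloor F_\tau(\theta_{I_\tau},x)\rfloor$. It* computes $\operatorname{sign}f$ from $\theta$ *if it reaches a leaf for every $x\in X$ and this leaf has label $\operatorname{sign}f(x)$ for almost every $x\in X$.*

Unfolding a real random access machine with definable operations, comparisons, integer parts and indirect addressing gives such a tree. The number of cells read is a lower bound on its running time. The program is fixed before the data are drawn, but the memory may be an arbitrary function of $T$. Since a program can branch on its memory, the architecture of the predictor may depend on $T$ as well.

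For approximate representations no computational model is needed. For measurable $g,g':U\to Y$ let
$$\operatorname{dist}(g,g'):=\operatorname{vol}\{x\in U:g(x)\neq g'(x)\}.$$

**Definition 3** *The* description length $\mathrm{Bits}_n(\varepsilon)$ *is the least integer $B$ for which there is a set $\mathcal G$ of at most $2^B$ measurable classifiers with*
$$P^n\Big(T:\min_{g\in\mathcal G}\operatorname{dist}(g,\operatorname{sign}f_T)\le\varepsilon\Big)\ge\frac12 .$$

The set $\mathcal G$ may depend on $n$, $P$, $k$, $L$ and $\lambda$. We say that a cube $Q\subset U$ is *$v$-mixed* for $g$ if each label occupies at least a fraction $v$ of $Q$. Our results on description length use two assumptions.

**(A1)** $P_X$ has a bounded density, and there is $p_0>0$ with $P(A\times\{y\})\ge p_0\operatorname{vol}(A)$ for all measurable $A\subset U$ and both $y\in Y$.

**(A2)** There is $v>0$ such that, with probability tending to 1, $U$ is $v$-mixed for $\operatorname{sign}f_T$.

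The first says that the labels are noisy on some cube. The second excludes classifiers that are essentially constant there. Given (A1), it holds whenever the SVM is consistent and both $\{P(1|x)>1/2\}$ and $\{P(1|x)<1/2\}$ meet $U$ in positive volume.

### 2.2 Towards a Proof of the Bounds: Linear Relations on the Decision Boundary

On the decision boundary $Z$, equation (2) is a linear relation between the constant function and the functions $k(x_i,\cdot)|_Z$. For a fixed $Z$ a random sample is unlikely to satisfy such a relation. Hence many different boundaries must occur. We make this quantitative in two ways.

An exact program must contain a test whose outcome changes along a piece of $Z$. This observation is standard for algebraic computation trees (see Bürgisser and Lickteig, 1992). If the test reads $p$ cells, that piece lies in a family with $p$ parameters. Counting parameters to defeat arbitrary preprocessing goes back to Motzkin and Belaga (see Bürgisser et al., 1997, Ch. 5). The difficulty here is that the coefficients are unknown functions of the sample, and that different expansions can share a boundary. We move all but $p$ support vectors freely while $Z$ stays fixed, and differentiate the relation as in Terracini's lemma on secant varieties. The remaining support vectors can compensate for at most $2p$ of these motions. This gives $\#SV\le3p$.

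For approximate descriptions we localize. The boundary crosses at least of order $\rho^{1-d}$ disjoint cubes of side $\rho$. In each we place a signed measure on the boundary that annihilates polynomials of degree about $\log n$. It nearly annihilates $f_T$, because $f_T$ vanishes on the boundary. It also nearly annihilates every distant term of (2). This is the principle behind multipole and wavelet compression (Greengard and Rokhlin, 1987; Beylkin et al., 1991; Harbrecht and Multerer, 2022), used here for a lower bound. What remains is a constraint on the samples near the cube, whose coefficients are controlled by (4) and (5). Different cubes give independent constraints.

### 2.3 Results and Examples

We begin with exact prediction. The theorem holds simultaneously for all coefficients, so it does not depend on the loss, the regularization or the solver.

**Theorem 4** *Let $k$ be strictly positive definite on $X$ and analytic off the diagonal, let $P_X$ have a density, and fix a program. For almost every $(x_1,\dots,x_n)$ the following holds. If a function $f$ of the form (2) takes positive and negative values on $X$, and the program computes $\operatorname{sign}f$ from some memory, then it reads at least*
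$$\#SV(f)/3$$
*cells on every input in a non-empty open set. This set contains almost every point, with respect to $(d-1)$-dimensional Hausdorff measure, at which $f$ changes sign in the interior of $X$.*

**Corollary 5** *Let $k$ be universal and analytic off the diagonal. Let $P_X$ have a density, and let $\{P(1|x)>1/2\}$ and $\{P(1|x)<1/2\}$ have positive probability. Suppose that $L$ and $(\lambda_n)$ satisfy the hypotheses of Theorem 9 (without offset) or Theorem 10 (with offset) of Steinwart (2003). For the hinge loss these are $\lambda_n\to0$ together with $n\lambda_n^2\to\infty$ or $n\lambda_n^3\to\infty$, respectively. Fix $\varepsilon>0$ and a program for each $n$. Then, with probability tending to 1, whenever the program computes $\operatorname{sign}f_T$ from some memory, it reads at least $(\mathcal R_P-\varepsilon)n/3$ cells on a non-empty open set of inputs.*

The next theorem allows errors and arbitrary representations.

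**Theorem 6** *Let $k$ have order $\nu$, let $L$ be convex and admissible, and let $n^{-A}\le\lambda_n\le1$ for some $A>0$. Assume (A1) and (A2). Then, with or without offset, there are $a=a(A,d,\nu)$ and $C$ such that for all large $n$*
$$\mathrm{Bits}_n(n^{-a})\ \ge\ \frac{n^{1-1/d}}{(\log n)^C}.$$

For the hinge loss we can say at which accuracy this bound sets in and what happens before. Let $f_P$ be the minimizer of (1) without offset when the sample average is replaced by the expectation under $P$. In the situation below $f_P$ is continuously differentiable.

**Theorem 7** *Let $L$ be the hinge loss, let $k$ have order $\nu\ge1/2$, and assume (A1). For $a>1/2$ put*
$$\rho_n:=\max\big\{n^{-\frac{2a-1}{d+4\nu}},\,n^{-\frac1d}\big\}.$$
*There is a constant $C$ such that the following holds for all large $n$.*

*i) If (A2) holds and $\rho_n(\log n)^C\le\lambda_n\le1$, then, with or without offset,*
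$$\mathrm{Bits}_n(n^{-a})\ \ge\ \rho_n^{1-d}(\log n)^{-C}.$$

*ii) Let there be no offset and let $\lambda\in(0,1]$ be fixed. If $f_P$ takes both signs on $U$ and has non-zero gradient at its zeros in $U$, then (A2) holds and*
$$\mathrm{Bits}_n(n^{-a})\ \le\ \rho_n^{1-d}(\log n)^{C}.$$

Up to $a=1+2\nu/d$, the exponent is that of the metric entropy of hypersurfaces of smoothness $2\nu+d/2$ and amplitude $n^{-1/2}$ (cf. Dudley, 1974). Beyond this point the individual support vectors next to the boundary are resolved, and the exponent stays at $1-1/d$.

The lower bounds extend to models with real parameters.

**Corollary 8** *Let $\mathcal C_n$ be a class of measurable classifiers of VC dimension $V_n$. If, with probability at least $1/2$, it has a member within distance $n^{-a}/2$ of $\operatorname{sign}f_T$, then $V_n+1\ge c\,\mathrm{Bits}_n(n^{-a})/\log n$.*

**Example 1** *Reduced sets and networks.* Consider a Gaussian or Laplace SVM in the situation of Corollary 5. An expansion with $M$ freely placed centres is evaluated by reading $(d+1)M+2$ cells, one of which holds $M$. If it has the same sign as $f_T$ almost everywhere, then $M\ge(\mathcal R_P-o(1))n/(3d+3)$. Likewise, a network with ReLU or sigmoid units, of any depth, needs $(\mathcal R_P-o(1))n/3$ weights.

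**Example 2** *Fast exact prediction.* Analyticity cannot be dropped from Theorem 4. For $k(x,x')=\exp(-\|x-x'\|_1)$ the coordinates of the samples cut $X$ into at most $(n+1)^d$ boxes. On each of them $f_T-b$ is a combination of the $2^d$ functions $e^{\langle s,x\rangle}$, $s\in\{-1,1\}^d$ (cf. Langrené and Warin, 2021). Binary search and a table give exact predictions from $O(d\log n+2^d)$ cells. Neither can $d\ge2$ be dropped. On a line a Gaussian expansion has at most $2n$ zeros, and these can be stored and searched.

**Example 3** *The Laplace kernel.* Here $\nu=1/2$. In the situation of Theorem 7 i), error $1/n$ needs $n^{(d-1)/(d+2)}$ bits and error $n^{-1-1/d}$ needs $n^{1-1/d}$ bits, up to logarithmic factors. By Corollary 8 and the VC bound of Bartlett et al. (2019), the same bounds hold for the number of weights of a ReLU architecture of bounded depth.

**Example 4** *Optimality.* Let $P_X$ be uniform on $X=U$. Let $P(1|x)$ be $3/4$ where the first coordinate exceeds $1/2$ and $1/4$ elsewhere. For the hinge loss and $\lambda=1$ we have $f_P=\frac12\mathbb E\,y\,k(x,\cdot)$. By reflection, $f_P$ vanishes exactly on the Bayes boundary and has non-zero gradient there. So Theorem 7 ii) applies, and the exponent in Theorem 6 cannot be increased.

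**Remark 9** *The open set in Theorem 4 may have very small volume, so that theorem concerns the worst case. Theorems 6 and 7 concern storage, and they do not apply to the Gaussian kernel, which has no finite order. All results are about reproducing the predictions of the SVM. A much smaller classifier may well have a similar risk.*

## 3. Proofs

Theorem 4 uses only Subsection 3.1. Theorems 6 and 7 use Subsections 3.2 and 3.3.

### 3.1 Definable Families of Boundaries

The structure $\mathbb R_{\mathrm{an,exp}}$ is o-minimal. We use the following consequences (van den Dries, 1998, Ch. 3, 4, 6 and 7).

- A definable set is a finite union of $C^1$ manifolds, and so has a dimension. A definable subset of $\mathbb R^N$ is Lebesgue null or contains an open set. Its topological boundary has dimension less than $N$.
- If $S\subset W$ are definable and of equal dimension, the points of $S$ that are not interior relative to $W$ form a set of smaller dimension.
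- In a definable family, the parameters with infinite fibre form a definable set.
- A definable family of non-empty sets has a definable selection. A definable map on an open set is $C^1$ on a dense open subset.

In this subsection $k$ is as in Theorem 4. For $Z\subset X$ we write $\psi(\xi):=k(\xi,\cdot)|_Z\in\mathbb R^Z$.

**Lemma 10** *Let $Z\subset X$ be infinite, let $O\subset\mathbb R^d$ be non-empty, open and disjoint from $Z$, and let $E\subset\mathbb R^Z$ be a finite-dimensional subspace. Then there are $\xi\in O$ and $e\in\mathbb R^d$ such that $\psi(\xi)$ and $\partial_e\psi(\xi)$ are linearly independent modulo $E$.*

**Proof** It suffices to treat the restrictions to $K:=\dim E+2$ distinct points $z_1,\dots,z_K$ of $Z$. The functions $k(\cdot,z_j)$ are linearly independent by strict positive definiteness. They are continuous, and analytic on $\mathbb R^d\setminus\{z_1,\dots,z_K\}$, which is connected because $d\ge2$. Hence they are linearly independent on every ball $O'\subset O$. Equivalently, $\psi(O')$ spans $\mathbb R^K$.

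Let $\bar\psi$ be the image of $\psi$ in $\mathbb R^K/E$, a space of dimension at least 2. Choose a ball $O'$ on which $\bar\psi\neq0$. If the assertion were false, all derivatives of $\bar\psi$ would be parallel to $\bar\psi$ on $O'$. Then $\bar\psi(O')$ would lie in a line, a contradiction. ∎

**Proposition 11** *Let $V\subset X$ and $A_1,\dots,A_m\subset\mathbb R^d\setminus V$ be compact boxes, and let $\mathcal Z\subset\mathbb R^p\times V$ be definable with fibres $Z_\theta$. Let $G$ be the set of $(\xi_1,\dots,\xi_m)\in A_1\times\dots\times A_m$ for which there are $\theta\in\mathbb R^p$, $b\in\mathbb R$ and $\alpha_1,\dots,\alpha_m\ne0$ such that $Z_\theta$ is infinite and*
$$\sum_{i=1}^m\alpha_ik(\xi_i,\cdot)+b=0\quad\text{on }Z_\theta .$$
*If $m>3p$, then $G$ is Lebesgue null.*

**Proof** The restrictions of $k$ to $A_i\times V$ are definable, and hence so is $G$. Suppose that $G$ is not null. Then on some open subset of $G$ we can choose $\theta$, $b$ and the $\alpha_i$ as $C^1$ functions of $\xi$. After shrinking this set, $\theta$ has constant rank $q\le p$.

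By the rank theorem, a level set $\{\theta=\theta_0\}$ is locally a graph, on which $q$ of the $dm$ coordinates of $\xi$ are $C^1$ functions of the others. Let $J$ be the set of indices $j$ such that $\xi_j$ contains one of these $q$ dependent coordinates, and let $I$ be its complement. Then $|J|\le q$ and $|I|\ge m-q$. Freeze the independent coordinates of the $\xi_j$, $j\in J$, and put $Z:=Z_{\theta_0}$. We obtain the identity

$$\sum_{i\in I}\alpha_i\psi(\xi_i)=-\sum_{j\in J}\alpha_j\psi(\xi_j)-b\mathbf 1\tag{6}$$

in $\mathbb R^Z$. Here $(\xi_i)_{i\in I}$ ranges over a product of open sets $O_i\subset A_i$, and all other quantities are $C^1$ functions of it.

By repeated use of Lemma 10, choose $\xi_i\in O_i$ and directions $e_i$ such that $\mathbf 1$ and the vectors $\psi(\xi_i)$, $\partial_{e_i}\psi(\xi_i)$, $i\in I$, are linearly independent. At this point differentiate (6) with respect to $\xi_i$ in direction $e_i$. On the left we get $\alpha_i\partial_{e_i}\psi(\xi_i)$ plus a combination of the $\psi(\xi_l)$, $l\in I$. Since $\alpha_i\ne0$, these $|I|$ vectors are linearly independent modulo $\mathbf 1$.

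On the right we get, modulo $\mathbf 1$, combinations of the $\psi(\xi_j)$, $j\in J$, and of the $q$ partial derivatives belonging to the dependent coordinates. These span at most $2q$ dimensions. Thus $m-q\le2q$, which contradicts $m>3p$. ∎

### 3.2 Kernels of Finite Order

Now let $k$ have order $\nu$, and put $\gamma:=\min\{1,\nu\}$. For a cube $Q$ with centre $x_Q$ and side $\rho$, let $B_Q$ be the open ball of radius $2\sqrt d\rho$ about $x_Q$. Let $k_\rho$ be the part of the integral (3) over $u\le\rho^{-2}$.

**Lemma 12**

*i) The Gram matrix of $N$ points with mutual distances at least $s\in(0,1]$ has smallest eigenvalue at least $c\,(s^2/\log 3N)^\nu$.*

*ii) We have $|w(x)-w(x')|\le C\|w\|_H\|x-x'\|^{\gamma/2}$ for $w\in H$. If $\nu\ge1/2$, then $k$ and $k-k_\rho$ are Lipschitz continuous, uniformly in $\rho$.*

*iii) Let $Q$ have side $\rho$ and let $D\in\mathbb N$. If $\xi\notin B_Q$, then on $Q$ the function $k(\xi,\cdot)$ is within $2^{1-D}$ of its Taylor polynomial of degree $D-1$ at $x_Q$. For $k_\rho(\xi,\cdot)$ the same holds for every $\xi$, with error $e^d2^{1-D}$.*

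**Proof** *i):* All Gaussian Gram matrices are positive semidefinite. For $u\ge s^{-2}\log3N$ their off-diagonal entries are at most $1/(3N)$, so their eigenvalues are at least $1/2$. Integrate over these $u$.

*ii):* With $r=\|x-x'\|$ we have
$$\|k(x,\cdot)-k(x',\cdot)\|_H^2=2\int(1-e^{-ur^2})\,d\mu\le2r^\gamma\int u^{\gamma/2}d\mu,$$
and the last integral is finite since $\gamma/2<\nu$. If $\nu\ge1/2$, then $\mu([u,\infty))\le Cu^{-1/2}$ for all $u>0$. The radial derivatives of $k$ and $k-k_\rho$ are therefore bounded by
$$\int2ur\,e^{-ur^2}d\mu\le C\sum_{j\in\mathbb Z}2^{j/2}r\,e^{-2^jr^2}\le C.$$

*iii):* Fix $x\in Q$ and consider $t\mapsto k(\xi,x_Q+t(x-x_Q))$ for complex $|t|<2$, reading the squared norm in (3) as a sum of squares. The real part of this sum is
$$\|x_Q-\xi+(\operatorname{Re}t)(x-x_Q)\|^2-(\operatorname{Im}t)^2\|x-x_Q\|^2 .$$
Since $|t|\,\|x-x_Q\|\le\sqrt d\rho$, it is always at least $-d\rho^2$, and it is non-negative if $\xi\notin B_Q$. So the function is holomorphic and bounded by 1 in the first assertion, and by $e^d$ in the second. Cauchy's estimates bound the Taylor remainder at $t=1$ as claimed. ∎

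The next lemma constructs the signed measures described in Subsection 2.2.

**Lemma 13** *Let $Q$ be a cube of side $\rho\le1$, let $D\ge2\nu$ be an integer, and put $N:=D^d+1$. Let $z_1,\dots,z_N\in Q$ have mutual distances at least $\delta\rho$, where $\delta\le1$. Then there are $\beta_j$ with $\sum_j\beta_j=0$ and $\sum_j|\beta_j|=1$ such that $\varphi:=\sum_j\beta_jk(\cdot,z_j)$ satisfies*
$$|\varphi|\le2^{1-D}\ \text{ outside }B_Q,\qquad|\varphi|\ge\omega\rho^{2\nu}\ \text{ on a cube }Q^\circ\subset Q\text{ of side }\omega\rho .$$
*Here $\omega=c(\delta/N)^C$, with $c$ and $C$ depending only on $k$ and $d$.*

**Proof** The polynomials of degree less than $D$ form a space of dimension less than $N$. Choose $\beta$ with $\|\beta\|_1=1$ such that $\sum_j\beta_j\delta_{z_j}$ annihilates it. The first bound follows from Lemma 12 iii). By Lemma 12 i) and $\|\beta\|_2^2\ge1/N$,

$$\max_j|\varphi(z_j)|\ \ge\ \sum_j\beta_j\varphi(z_j)\ \ge\ \frac cN\Big(\frac{\delta^2}{\log3N}\Big)^\nu\rho^{2\nu}.\tag{7}$$

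Put $D_0:=\lceil2\nu\rceil\le D$ and $\varphi_u(\xi):=\sum_j\beta_je^{-u\|\xi-z_j\|^2}$. Derivatives of order $l$ of this Gaussian are bounded by $C_lu^{l/2}$. Taylor expansion in $z$ about $x_Q$ therefore gives
$$|\varphi_u|+u^{-1/2}\|\nabla\varphi_u\|\le C\min\{1,\rho\sqrt u\}^{D_0}.$$
With $s:=\rho\sqrt u$ it follows that
$$|\varphi(\xi)-\varphi(\xi')|\le C\Big(\frac{\|\xi-\xi'\|}\rho\Big)^\gamma\int s^\gamma\min\{1,s\}^{D_0}d\mu\le C\Big(\frac{\|\xi-\xi'\|}\rho\Big)^\gamma\rho^{2\nu}.$$
The last step uses $\mu(s\ge t)\le C(\rho/t)^{2\nu}$ for all $t>0$, and $\gamma<2\nu<\gamma+D_0$. Hence, for $\omega$ of the stated form, half of the lower bound (7) persists on a cube of side $\omega\rho$ that contains the maximizing $z_j$. ∎

Since $\sum_j\beta_j=0$, the offset cancels in

$$\sum_{j=1}^N\beta_jf_T(z_j)=\sum_{i=1}^n\alpha_i\varphi(x_i).\tag{8}$$

### 3.3 Mixed Cubes

The members of $\mathcal G$ are merely measurable. We locate their boundaries by a discrete isoperimetric argument.

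**Lemma 14** *For $v\in(0,1/2]$ there is $v'\in(0,1/2]$, depending only on $v$ and $d$, with the following property. If a cube $Q$ of side $s$ is $v$-mixed and $0<\rho\le s$, then $Q$ contains at least $v'(s/\rho)^{d-1}$ cubes of side $\rho$ that are $v'$-mixed and whose centres are at least $4\sqrt d\rho$ apart.*

**Proof** Put $j:=\lceil2s/\rho\rceil$ and divide $Q$ into $j^d$ congruent cells. Their side lies in $[\rho/3,\rho/2]$. Let $\mathcal A_\pm$ be the set of cells in which the label $\pm1$ occupies at least a fraction $v/2$. Both sets have at least $vj^d/2$ members, and every cell belongs to at least one of them.

Join each cell of $\mathcal A_+$ to each cell of $\mathcal A_-$ by the lattice path that adjusts the coordinates one after another. The last cell of $\mathcal A_+$ on such a path belongs to $\mathcal A_-$ or is adjacent to a member of it. A given cell lies on at most $dj^{d+1}$ paths, so at least $v^2j^{d-1}/(4d)$ cells arise in this way.

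Each of them lies, together with its neighbour, in a cube of side $\rho$ inside $Q$. That cube is $(3^{-d}v/2)$-mixed. A greedy selection achieves the required separation and keeps a fraction of these cubes that depends only on $d$. ∎

We apply the lemma at three scales. Suppose that $U$ is $(v/2)$-mixed for $g$, and let $v_1,v_2,v_3$ be the constants from three successive applications. Given $\rho\le1$ and an integer $D\ge2\nu$, put $N:=D^d+1$ and $\delta:=v_2/N$, and let $r\le\delta\rho$. We obtain

- $M:=\lceil v_1\rho^{1-d}\rceil$ *large cubes* $Q$ of side $\rho$ with disjoint balls $B_Q$;
- in each large cube, $N$ *middle cubes* of side $\delta\rho$ at mutual distance at least $\delta\rho$;
- in each middle cube, $K:=\lceil v_3(\delta\rho/r)^{d-1}\rceil$ disjoint $v_3$-mixed *small cubes* of side $r$, numbered $1,\dots,K$.

Given $\kappa\le K$ and a large cube $Q$, let $z_1,\dots,z_N$ be the centres of the small cubes with number $\kappa$ in $Q$. Lemma 13 provides a function $\varphi_Q$ and a cube $Q^\circ$. All these objects depend on $g$ and $\kappa$ but not on $T$. Finally, for continuous $f$:

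$$\text{if }\operatorname{sign}f\text{ and }g\text{ differ on volume less than }v_3r^d\text{ in a small cube, then }f\text{ has a zero in it.}\tag{9}$$

### 3.4 Proofs of the Main Theorems

**Proof of Theorem 4** For a test $\tau$ and $j\in\mathbb Z$ let $W^{\tau,j}_\theta$ be the topological boundary of $\{x:\lfloor F_\tau(\theta_{I_\tau},x)\rfloor=j\}$. These sets have dimension at most $d-1$ and form a definable family with $|I_\tau|$ parameters.

Apply Proposition 11 to the families $W_\theta^{\tau,j}\cap V$, for all $\tau$ and $j$, all $m>3|I_\tau|$, and all admissible boxes $V,A_1,\dots,A_m$ with rational corners. This gives countably many null sets. Almost surely the $x_i$ are distinct and no subtuple of $(x_1,\dots,x_n)$ lies in one of these null sets. Fix such a sample, and let $f$ and $\theta$ be as in the theorem. Put $m:=\#SV(f)$.

Let $\Omega$ be the interior of $X$ without the sample points. It is connected, and $f$ is analytic and not identically zero on it. Hence the closures of $\{f>0\}$ and $\{f<0\}$ cover $\Omega$, and their intersection $\Gamma$ in $\Omega$ is not empty. Near a point of $\Gamma$ take two small congruent balls on which $f$ has opposite signs. Each of the parallel segments joining them meets $\Gamma$. So $\Gamma$ has positive Hausdorff measure $\mathcal H^{d-1}$.

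We claim that $\mathcal H^{d-1}(W_\theta^{\tau,j}\cap\Gamma)=0$ if $3|I_\tau|<m$. Otherwise, for some compact box $V_0\subset\Omega$, the definable set $W_\theta^{\tau,j}\cap V_0\cap\{f=0\}$ has dimension $d-1$. Its interior relative to $W^{\tau,j}_\theta$ then has dimension $d-1\ge1$ and is uncountable. So there is a compact rational box $V\subset\Omega$ such that $W_\theta^{\tau,j}\cap V$ is infinite and $f$ vanishes on it. The tuple of support vectors then lies in one of the excluded null sets. This proves the claim.

Consequently, almost every $z\in\Gamma$ lies in no set $W_\theta^{\tau,j}$ with $3|I_\tau|<m$. On such an input the program performs finitely many tests. Their outcomes cannot all be constant near $z$, because every neighbourhood of $z$ contains open sets of both signs. Let $\tau$ be the first test whose outcome is not constant near $z$, and let $j$ be its outcome at $z$. Then $z\in W_\theta^{\tau,j}$, so $|I_\tau|\ge m/3$. All inputs sufficiently close to $z$ reach $\tau$. ∎

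**Proof of Corollary 5** We use the results of Steinwart (2003). Universal kernels are strictly positive definite on $X$ (Lemma 1). Theorems 9 and 10 and Proposition 11 there give $\#SV(f_T)\ge(\mathcal R_P-\varepsilon)n$ with probability tending to 1. Under the same hypotheses $f_T$ approaches the minimizers of the $L$-risk in probability (Theorem 22 and Subsection 3.5). By admissibility, $f_T$ therefore takes both signs with probability tending to 1. Now apply our Theorem 4. ∎

From now on $\ell:=\log n$, and $n$ is large.

**Proof of Theorem 6** Put $\rho:=n^{-1/d}$ and $\sigma:=n^{-2-\nu}$. Since the density is bounded, with probability tending to 1 the $x_i$ have mutual distances at least $n^{-2}$ and $U$ is $v$-mixed for $\operatorname{sign}f_T$. Call such a training set *typical*.

Comparison with the zero function in (1) gives $\|w\|_H^2\le Cn^A$. By Lemma 12 i), $\sum_i|\alpha_i|$ is then bounded by a fixed power of $n$ for typical $T$. So we can choose $D=O(\ell)$ with

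$$2^{1-D}\sum_i|\alpha_i|\le\sigma .\tag{10}$$

By Lemma 12 ii) there is an integer $A'=A'(A,\nu)$ such that $r:=n^{-A'}\le\delta\rho$ and $f_T$ oscillates by at most $\sigma$ on every cube of side $r$. Put $a:=dA'+1$, so that $n^{-a}<v_3r^d$. Note that $\omega\ge\ell^{-C}$ in Lemma 13.

Fix a classifier $g$. We bound the probability that $T$ is typical and $\operatorname{dist}(g,\operatorname{sign}f_T)\le n^{-a}$. We may assume that $U$ is $(v/2)$-mixed for $g$, since otherwise this event is empty. Use the construction of Subsection 3.3 with $\kappa=1$. In addition, partition $U$ into cubes of side $r$, and let $\hat g$ be the majority label of $g$ on each of them.

On the event in question, (9) applies to every small cube. Moreover, $\operatorname{sign}f_T$ agrees with $\hat g$ somewhere in every cube of the partition. Therefore

$$|f_T(z_j)|\le\sigma\ \text{ for all centres }z_j,\qquad\hat g\,f_T\ge-\sigma\ \text{ on }U.\tag{11}$$

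Say that a large cube $Q$ is *hit* if $B_Q$ contains exactly one sample $x_i$, and this sample satisfies $x_i\in Q^\circ$ and $y_i=-\hat g(x_i)$. In that case (11) gives $y_if_T(x_i)\le\sigma\le t_0$, so $|\alpha_i|\ge c_0/n$ by (4). Now (8), (10), (11) and Lemma 13 yield
$$\frac{c_0}n\,\omega\rho^{2\nu}\le|\alpha_i\varphi_Q(x_i)|\le2\sigma .$$
This is false for large $n$, because $\rho^{2\nu}\ge n^{-\nu}$. So on our event no large cube is hit.

Replace the sample size by a Poisson variable with mean $n$. The large cubes are then hit independently, and by (A1) each is hit with probability at least
$$np_0(\omega\rho)^d\,e^{-nP_X(B_Q)}\ge\ell^{-C}.$$
The Poisson variable equals $n$ with probability at least $c/\sqrt n$. For the original sample, the probability that no cube is hit is therefore at most $C\sqrt n\exp(-M\ell^{-C})$, where $M\ge v_1n^{1-1/d}$.

If $\log|\mathcal G|\le M\ell^{-C}/2$, a union bound shows that $\mathcal G$ contains a classifier within $n^{-a}$ of $\operatorname{sign}f_T$ with probability tending to 0. ∎

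**Proof of Theorem 7** *i):* Choose $D=O(\ell)$ with $2^{1-D}\le n^{-2-\nu}$, and then $C_0\ge1$ with $\omega\ge\ell^{-C_0}$. For a constant $C_1\ge C_0+1$, to be fixed below, put
$$\rho:=\rho_n\ell^{C_1},\qquad r:=\ell^{-(d+1)C_0}\,\rho^{2\nu+d/2}\,n^{-1/2}.$$
Then $n^{-2-\nu}\le r\le\delta\rho$ and $n^{-a}/r\le\ell^{(d+1)C_0-C_1}$. Taking $C\ge C_1+1$ in the theorem ensures $\rho/\lambda_n\to0$.

By (A1) and Chernoff's inequality applied to a grid, with probability tending to 1 every cube in $U$ of side $s\ge\ell n^{-1/d}$ contains at least $cns^d$ inputs. Condition on inputs with this property. The labels are then independent, and for $x_i\in U$ both values of $y_i$ have probability at least $c$.

Fix $g$ for which $U$ is $(v/2)$-mixed, and suppose $\operatorname{dist}(g,\operatorname{sign}f_T)\le n^{-a}$. The small cubes are disjoint. So for some $\kappa\le K$ the two classifiers differ on volume at most $n^{-a}/K$ within the small cubes with number $\kappa$. By (9), the number of these cubes without a zero of $f_T$ is at most
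$$\frac{n^{-a}}{Kv_3r^d}\le C\,\frac{n^{-a}}r\,(\delta\rho)^{1-d}\le\frac M2,$$
provided that $C_1$ is large enough. Hence for at least $M/2$ large cubes $Q$, all $N$ small cubes with number $\kappa$ contain a zero of $f_T$.

Consider such a $Q$. By (5) and Lemma 12 ii), $f_T$ has Lipschitz constant at most $C/\lambda_n$. Thus $|f_T(z_j)|\le Cr/\lambda_n$, and $|f_T|\le C\rho/\lambda_n<1$ on $B_Q$. By (5), all $x_i\in B_Q$ have $\alpha_i=y_i/(2n\lambda_n)$. The other samples contribute at most $2^{-D}/\lambda_n\le r/\lambda_n$ to (8). We conclude that

$$\Big|\sum_{x_i\in B_Q}y_i\varphi_Q(x_i)\Big|\le Cnr.\tag{12}$$

For fixed $g$, $\kappa$ and $Q$, this event is unlikely. At least $J:=cn(\omega\rho)^d\ge c\ell^d$ inputs lie in $Q^\circ$, and their terms have modulus at least $h:=\omega\rho^{2\nu}$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states the following: if $J$ of the terms of an independent sum each put mass at most $1-c$ on every interval of length $h$, then the sum puts mass at most $C/\sqrt J$ on every such interval. So (12) has probability at most
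$$\frac C{\sqrt J}\Big(1+\frac{nr}h\Big)\le C\ell^{-d/2}+C\omega^{-1-d/2}\ell^{-(d+1)C_0}\le\frac1{16}.$$

The balls $B_Q$ are disjoint, so the $M$ events (12) are independent. The probability that at least half of them occur is at most $2^M16^{-M/2}=2^{-M}$. A union bound over $g$ and $\kappa$ gives $|\mathcal G|K2^{-M}$. Here $K$ is at most polynomial in $n$, and $M\ge v_1\rho^{1-d}$ grows like a power of $n$. So the bound tends to 0 if $|\mathcal G|\le2^{M/2}$. Together with (A2) this proves i).

*ii):* By equation (17) of Steinwart (2003),
$$f_P=\frac1{2\lambda}\,\mathbb E_P\,h(x,y)k(x,\cdot),\qquad|h|\le1,\qquad h(x,y)=y\ \text{ if }yf_P(x)<1.$$
The gradient of $k$ is bounded, and continuous off the diagonal. So $f_P$ is $C^1$ by dominated convergence. By Proposition 33 of the same paper, $\Delta:=f_T-f_P$ satisfies $\|\Delta\|_\infty\le\|\Delta\|_H\le\ell/\sqrt n$ with probability tending to 1. This gives (A2).

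We first show that, with probability tending to 1,

$$\operatorname{vol}\{x\in U:|f_T(x)|\le t\}\le Ct\qquad\text{for all }t>0.\tag{13}$$

Cover the zeros of $f_P$ in $U$ by the interiors of finitely many fixed cubes $V$, such that $|f_P|\le1/2$ on $B_V$ and some partial derivative satisfies $|\partial_jf_P|\ge c$ on $V$. On the rest of $U$, both $|f_P|$ and $|f_T|$ are bounded away from 0.

On $V$ write $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ collects the kernel functions centred in $B_V$. By (5),
$$\Delta_1(z)=\frac1{2\lambda}(\mathbb E_T-\mathbb E_P)\,y\mathbf 1_{B_V}(x)k(x,z),$$
where $\mathbb E_T$ is the sample average. The integrand and its $z$-gradient are bounded, and at each $z$ they are continuous in $z$ for almost every $x$. The uniform law of large numbers for such families over a compact parameter set (Newey and McFadden, 1994, Lemma 2.4) shows that $\Delta_1$ and $\nabla\Delta_1$ tend to 0 uniformly on $V$ in probability. The sample points are excepted for the gradient.

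Hence $\Delta_2\to0$ uniformly on $V$. Its second derivatives are bounded there, since its centres lie outside $B_V$. By interpolation, $\nabla\Delta_2\to0$ uniformly as well. Thus $f_T$ is monotone in the $j$th coordinate on $V$, with slope at least $c/2$ in modulus, and (13) follows.

We now describe the classifier. Put $\rho:=\rho_n/\ell$ if $a<1+2\nu/d$, and $\rho:=\rho_n\ell$ otherwise. In both cases $\rho\ge\ell n^{-1/d}\ge\ell/\sqrt n$. From a grid of side $\rho$ select the cubes that meet $\{x\in U:|f_P(x)|\le\ell/\sqrt n\}$. In each $V$, every grid column in direction $j$ contains boundedly many of them, so $O(\rho^{1-d})$ cubes are selected. Outside these cubes $\operatorname{sign}f_T=\operatorname{sign}f_P$, which costs no bits.

By (13) it suffices to describe $f_T$ on each selected cube $Q$ with uniform error $o(n^{-a})$, using $\ell^C$ bits. Choose $D=O(\ell)$ with $2^{-D}\le n^{-a-1}$. A polynomial of degree less than $D$ that is bounded by a constant on $Q$ can be specified within $n^{-a-1}$ by $O(D^d\ell)$ bits. Note also that $|f_P|<1$ and $|f_T|<1$ on $B_Q$.

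Let $a\ge1+2\nu/d$. With probability tending to 1, each $B_Q$ contains $O(\ell^d)$ samples. We store their labels, and their positions within $n^{-a-1}$. By Lemma 12 iii), the remaining terms of (2) equal a bounded polynomial up to $O(2^{-D})$, and we store this polynomial.

Let $a<1+2\nu/d$. By both parts of Lemma 12 iii), on $Q$ the function $\Delta$ equals a bounded polynomial, plus $O(2^{-D})$, plus
$$\frac1{2\lambda}(\mathbb E_T-\mathbb E_P)\,y\mathbf 1_{B_Q}(x)\,(k-k_\rho)(x,\cdot).$$
The integrand is Lipschitz in the evaluation point, is bounded by $C\rho^{2\nu}$, and has variance at most $C\rho^{4\nu+d}$. Apply Bernstein's inequality on a net of polynomial size, using $n\rho^d\ge\ell$. With probability tending to 1 the last term is then at most
$$C\rho^{2\nu+d/2}\sqrt{\ell/n}=o(n^{-a})$$
on all selected cubes. So it suffices to store the polynomial and add $f_P$. ∎

**Proof of Corollary 8** By Haussler (1995), a class of VC dimension $V$ has an $\varepsilon$-net for $\operatorname{dist}$ with at most $e(V+1)(2e/\varepsilon)^V$ members. Use this net with $\varepsilon=n^{-a}/2$ as $\mathcal G$ in Definition 3. ∎
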